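\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ex}{\mathbf{e_x}}
\newcommand{\Gm}{\bm{\Gamma}}
\newcommand{\hG}{\hat{\bm{\Gamma}}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\bxi}{{\bm{\xi}}}
\newcommand{\bzt}{\bm{\zeta}}
\newcommand{\bbt}{\bm{\beta}}
\newcommand{\brh}{\bm{\rho}}
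\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indinf}[1]{|\!|\!|#1|\!|\!|_\infty}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Sample Complexity of Sparse Regression\\ Under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study support recovery for a $k$-sparse linear model in $p$ dimensions when an adversary adds a data-dependent sub-Gaussian perturbation to every training sample. Maurya and Honorio proved that order $k^2\log p$ samples suffice for the LASSO. We show that for sub-Gaussian feature vectors the sample complexity of the LASSO is exactly of order $k^{3/2}+k\log p$. The lower bound holds for all regularization parameters simultaneously, with standard Gaussian clean features and an arbitrarily small fixed attack budget. We also determine the smallest order of regularization that the LASSO can use. We then give an estimator, computed from a logarithmic number of LASSO-type programs, that has the same guarantees with order $k\log p$ samples, which is optimal. If only the individual features are sub-Gaussian, both sample sizes remain sufficient up to logarithmic factors.
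\end{abstract}

\section{Introduction}

A learner who selects features from tampered data needs to know how many additional samples the tampering costs. For clean Gaussian features, the LASSO recovers the signed support of a $k$-sparse vector in $\R^p$ from order $k\log p$ samples, and not from fewer \cite{W09}. Maurya and Honorio \cite{MH22} introduced a model in which an adversary sees each clean feature vector and perturbs it before the learner does. They proved that the LASSO succeeds with order $k^2\log p$ samples, and gave the order $k\log p$ in the Gaussian case. It remained open whether the extra factor $k$ is due to the proof, to the LASSO, or to the problem.

Related guarantees rely on independence that this adversary need not respect. Work on support recovery with measurement error \cite{CC13,SFT15,LW17,DZ17} takes the additive error to be independent of the features, and often assumes that its covariance is known. The sample-splitting estimators of Ndaoud and Tsybakov \cite{NT20} and of Chen, Li, Tian and Zhu \cite{CLTZ26} reach order $k\log p$ when the design has independent entries and the noise is independent of the design. The latter paper also shows that order $k^2$ samples are necessary for its error criterion if the signal and the noise may depend on the whole design. In the model of \cite{MH22} the samples are independent, but the features and the effective noise may be arbitrarily dependent within a sample.

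We find that a part of the extra factor is a real weakness of the LASSO. By slightly rescaling the relevant features, the adversary gives half of the samples a higher leverage than the others. It then ties one irrelevant feature to this split, while keeping that feature uncorrelated with all other features and with the response. The dual variable of that feature acquires a bias of order $k^{3/2}/n$ (Theorem \ref{thm:lower}), and no attack does more harm (Theorem \ref{thm:main}). The mechanism is the leverage bias of order $k/n$ known for misspecified least squares \cite{M93,CKR23}, amplified by the length $\sqrt k$ of the sign vector. The bias comes from fitting and checking on the same samples, and a learner can remove it (Theorem \ref{thm:rec}).

\paragraph{Our Contributions:}
The results below are collected in Table \ref{tab}.
\begin{itemize}
\item \textbf{Sample complexity of the LASSO:} We reduce $k^2\log p$ to $k^{3/2}+k\log p$. As in \cite{MH22}, no lower bound on the non-zero coefficients is needed to exclude false positives or to bound the $\ell_\infty$ error.
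\item \textbf{A matching attack:} Our conditions on the sample size and on the stochastic part of the regularization parameter are necessary up to constants. A special case shows that the Gaussian threshold of \cite{W09} does not extend to isotropic sub-Gaussian rows, even in a correctly specified linear model.
\item \textbf{An optimal estimator:} A recentered LASSO needs only order $k\log p$ samples, at the regularization level of \cite{MH22}. Its only inputs are the data and the regularization parameter.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Sub-Gaussian vectors & Sub-Gaussian coordinates\\
Estimator & (necessary and sufficient) & (sufficient)\\
\midrule
LASSO, $\lambda$ of the order in \cite{MH22} & $k\log p+k^2/\log p$ & $k^2\log p$, as in \cite{MH22}\\
LASSO, best $\lambda$ & $k\log p+k^{3/2}$ & $k^{3/2}\sqrt{\log(ek)}\,\log p$\\
Recentered LASSO, $\lambda$ as in row one & $k\log p$ & $k\log^4(pn)$\\
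\bottomrule
\end{tabular}
\caption{Order of the sample size against the worst attack, with the other model constants fixed.}
\label{tab}
\end{table}

\section{Preliminaries and Notation}

Clean data follow $y^\star=\ip{\w^\star}{\x^\star}$, where $\w^\star\in\R^p$ has support $\cS=\cS(\w^\star)$ of size $k$. We take $p\ge3$ and $1\le k<p$. Given observed data $\X\in\R^{n\times p}$ and $\mathbf y\in\R^n$, and a parameter $\lambda>0$, the LASSO is
\begin{equation}\label{eq:lasso}
\hat\w\in\argmin_{\w\in\R^p}\ l(\w)+\lambda\|\w\|_1,\qquad l(\w)=\frac1{2n}\|\mathbf y-\X\w\|_2^2 .
\end{equation}

\textbf{Notation:} Vectors and matrices are bold, and subscripts that are sets select entries or blocks. The $j$-th column of $\X$ is $\X_j$, and $\X_\cS$ contains the columns in $\cS$. We write $\indinf{\bA}$ for the largest $\ell_1$ norm of a row of $\bA$. For a random variable $V$, let $\|V\|_{(q)}=(\E|V|^q)^{1/q}$ and $\|V\|_{\psi_2}=\inf\{t>0:\E e^{V^2/t^2}\le2\}$. Then $\|V\|_{(2)}\le\|V\|_{\psi_2}$ and $\|V\|_{(q)}\le C\sqrt q\,\|V\|_{\psi_2}$. The letter $C$ denotes an absolute constant, and $C_K$ a constant depending only on the parameter $K$ introduced below. Both may change from line to line. Throughout, $L=\log p$.

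\section{The Generative Model For Adversarial Training Data}

Following \cite{MH22}, the learner receives $n$ independent copies of
\[
\x=\x^\star+\ex,\qquad y=\ip{\w^\star}{\x^\star}+e_y ,
\]
where all variables have mean zero and $\ex$ may depend on $\x^\star$. Define
\[
\varepsilon=y-\ip{\w^\star}{\x}=e_y-\ip{\w^\star}{\ex},\qquad \Gm=\E[\x\x^\top],\qquad \bbt=\E[\varepsilon\x],\qquad b=\|\bbt\|_\infty .
\]
When $e_y$ is uncorrelated with $\x$, the number $b$ is the bias parameter of \cite{MH22}. We write $\hG=\X^\top\X/n$ and $\|\bv\|_\Gamma^2=\bv^\top\Gm\bv$.

\subsection{Assumptions}

\begin{assumption}[Sub-Gaussian Coordinates]\label{as:coord}
$\|x_j\|_{\psi_2}\le B$ for all $j\in[p]$, and $\|\varepsilon\|_{\psi_2}\le\nu$.
\end{assumption}

This follows from the tail assumptions of \cite{MH22}. There, $\x^\star$ has covariance $\Sg$, each $x_j^\star$ has variance proxy $\sigma^2\Sg_{jj}$, and $e_y$ has variance proxy $\sigma_{e_y}^2$. The perturbation has covariance $\Sg_{\mathbf e}$ and satisfies
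\begin{equation}\label{eq:budget}
\E\exp\ip{\bv}{\ex}\le\exp\big(r^2\,\bv^\top\Sg_{\mathbf e}\bv/2\big)\quad\text{for all }\bv\in\R^p .
\end{equation}
So one can take $B=C\max_j\big(\sigma\Sg_{jj}^{1/2}+r(\Sg_{\mathbf e})_{jj}^{1/2}\big)$ and $\nu=C\big(\sigma_{e_y}+r(\w^{\star\top}\Sg_{\mathbf e}\w^\star)^{1/2}\big)$.

\begin{assumption}[Positive Definiteness and Mutual Incoherence]\label{as:inc}
$\Gm_{\cS\cS}\succeq\kappa\bI$ for some $\kappa>0$, and $\bA=\Gm_{\cS^c\cS}\Gm_{\cS\cS}^{-1}$ satisfies $\indinf{\bA}\le1-\gamma$ for some $\gamma\in(0,1]$.
\end{assumption}

This is also assumed in \cite{MH22}: with $G=\indinf{\Gm_{\cS\cS}^{-1}}$, which is their $G_{\max}$, one can take $\kappa=1/G$. \emph{Assumptions \ref{as:coord} and \ref{as:inc} are in force throughout.} The next one is used only where stated, to remove logarithmic factors.

\begin{assumption}[Sub-Gaussian Vector on $\mathcal T\subseteq{[p]}$]\label{as:vec}
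$\|\ip{\bv}{\x}\|_{\psi_2}\le K\|\bv\|_\Gamma$ for every $\bv$ supported on $\mathcal T$.
\end{assumption}

Suppose that $\x^\star$ satisfies the analogue of Eq.~\eqref{eq:budget} with parameters $(\Sg,\sigma^2)$. Then Assumption \ref{as:vec} holds on $\cS$ with $K=C\big(\sigma\|\Sg\|_2^{1/2}+r\|\Sg_{\mathbf e}\|_2^{1/2}\big)/\sqrt\kappa$, and it holds on $[p]$ with the same $K$ if $\Gm\succeq\kappa\bI$. The proof in \cite{MH22} already treats $\x^\star_\cS$ as a sub-Gaussian vector when it bounds its sample covariance in spectral norm.

The model constants enter our sample sizes through the effective sparsity $s$, which is of order $k$ when they are fixed:
\[
s=\frac{B^2k}{\gamma^2\kappa}\ \ge\ k,\qquad L_s=\log(es).
\]

\section{Our Theoretical Analysis}

We state three theorems, discuss each of them, and then give the proofs. The first strengthens the main theorem of \cite{MH22}.

\begin{theorem}\label{thm:main}
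Let $\lambda\ge8b/\gamma$, and suppose that one of the following holds, with sufficiently large constants:
\begin{itemize}
\item[(a)] Assumption \ref{as:vec} holds on $\cS$, $\ n\ge C_K\,(k\sqrt s+s\log p)$, and $\ \lambda\ge\dfrac{C_KB\nu}{\gamma}\Big(\sqrt{\dfrac{\log p}n}+\dfrac kn\Big)$;
\item[(b)] $n\ge Cs^{3/2}\sqrt{L_s}\,\log p$, and $\ \lambda\ge\dfrac{CB\nu}{\gamma}\Big(\sqrt{\dfrac{\log p}n}+\dfrac{s\log p}n\Big)$.
\end{itemize}
Then, with probability at least $1-C/p$, the LASSO in Eq.~\eqref{eq:lasso} has the following properties.
\begin{enumerate}
\item There are no false positives: $\cS(\hat\w)\subseteq\cS(\w^\star)$.
\item The minimizer $\hat\w$ is unique.
\item $\|\hat\w-\w^\star\|_\infty\le(1+\gamma/4)\,G\lambda=:f(\lambda)$.
\item If $\min_{j\in\cS}|w_j^\star|>f(\lambda)$, then $\sign(\hat\w)=\sign(\w^\star)$.
\end{enumerate}
\end{theorem}

The theorem of \cite{MH22} needs order $k^2\log p$ samples and $\lambda\ge16b/\gamma$, and its error bound is $\frac32f(\lambda)$. Part (b) needs no additional assumption. Once $n\ge s^2\log p$, the second term in its condition on $\lambda$ is at most the first. It therefore contains that theorem, up to the constant in front of $\sqrt{\log p/n}$, including the error rate $\mathcal O(\sqrt{\log p/n})$ when $b=0$.

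The next theorem shows that the terms $k\sqrt s$ and $k/n$ in part (a) cannot be removed.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1/2]$. Let $p\ge2k$, $\x^\star\sim\mathcal N(\mathbf 0,\bI_p)$, and $\w^\star=\mu(\mathbf 1_k,\mathbf 0_{p-k})$ with $\mu>0$. Let $e_y\sim\mathcal N(0,\sigma_{e_y}^2)$ be independent of $\x^\star$, where $\sigma_{e_y}\ge0$. Let $0\le\tau\le\alpha\|\w^\star\|_2$ and $\nu_0^2=\sigma_{e_y}^2+\tau^2$. There is an attack with the following properties.
\begin{enumerate}
\item Eq.~\eqref{eq:budget} holds with $r^2=2$ and $\Sg_{\mathbf e}\preceq3\alpha^2\bI$. Also $\ip{\w^\star}{\ex}\sim\mathcal N(0,\tau^2)$ and $b=0$. Assumptions \ref{as:coord}--\ref{as:vec} hold with $\mathcal T=[p]$, $B=K=3$, $\nu=2\nu_0$, $\gamma=1$, $\kappa=3/4$ and $G\le4/3$.
\item Let $k\to\infty$, with $n,p,\mu,\tau,\sigma_{e_y}$ depending arbitrarily on $k$. With probability tending to one, every $\lambda>0$ for which some LASSO solution has $\sign(\hat\w)=\sign(\w^\star)$ satisfies
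\begin{equation}\label{eq:nec}
\Big(\sqrt k+\frac{\nu_0}\lambda\Big)\sqrt{\frac{\log p}n}\le3
\qquad\text{and}\qquad
\Big(\sqrt k+\frac\tau\lambda\Big)\frac kn\le\frac4{\alpha^2}.
\end{equation}
\end{enumerate}
\end{theorem}

If $n<\max\{\alpha^2k^{3/2}/4,\ k\log p/9\}$, then no point of the LASSO path has the correct signs, however strong the signal is. For $\tau=0$ the attack gives $\Gm=\bI$ and $y=\ip{\w^\star}{\x}+e_y$ with $e_y$ independent of $\x$. The failure thus occurs in an ordinary linear model with isotropic sub-Gaussian rows.

For $\sigma_{e_y}=0<\tau$, Eq.~\eqref{eq:nec} forces $\lambda$ to be at least of order $\nu(\sqrt{\log p/n}+k/n)$. Hence a parameter of order $\nu\sqrt{\log p/n}$ requires order $k\log p+k^2/\log p$ samples. This many also suffice by Theorem \ref{thm:main}(a), because $2k^{3/2}\le k\log p+k^2/\log p$.

To avoid both obstructions, we correct the gradient of the loss with fresh samples. Let $T=\lceil\log_2(n/L)\rceil$. Take disjoint batches of sizes $n_0=\lfloor n/2\rfloor$ and $n_t=\lfloor\frac n4(2^{-t}+T^{-1})\rfloor$ for $1\le t\le T$. Let $l_t$ and $\hG_t$ be the loss and the sample covariance of batch $t$, each normalized by $n_t$. The \emph{recentered LASSO} computes, for $t=0,\dots,T$,
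\begin{equation}\label{eq:rec}
\w_t\in\argmin_{\w\in\R^p}\ l_0(\w)+\ip{\bc_t}{\w}+\lambda\|\w\|_1,
\end{equation}
where
\[
\bc_0=\mathbf 0,\qquad \bc_1=\nabla l_1(\w_0)-\nabla l_0(\w_0),\qquad \bc_{t+1}=\bc_t+(\hG_{t+1}-\hG_0)(\w_t-\w_{t-1})\quad(t\ge1),
\]
and returns $\hat\w=\w_T$. Ties are broken by least Euclidean norm. If some program has no minimizer, the procedure returns $\mathbf 0$.

Shifting a loss by a gradient correction is an idea from distributed estimation \cite{WKSZ17,JLY19}. The recursive update of the gradient is that of SARAH \cite{NLST17}, and the use of fresh batches of unequal sizes follows the golfing scheme \cite{G11,CP11}. What we add is the proof that this combination selects the support exactly.

\begin{theorem}\label{thm:rec}
Let $\lambda\ge\max\big\{8b,\ CB\nu\sqrt{\log p/n}\big\}/\gamma$, and suppose that one of the following holds, with sufficiently large constants:
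\begin{itemize}
\item[(a)] Assumption \ref{as:vec} holds on $[p]$, and $n\ge C_K\,s\log p$;
\item[(b)] $n\ge Cs\log^4(pn)$.
\end{itemize}
Then, with probability at least $1-C/p$, every program in Eq.~\eqref{eq:rec} has a minimizer, and $\hat\w=\w_T$ satisfies claims 1--4 of Theorem \ref{thm:main}. Claim 2 refers to the last program.
\end{theorem}

With the model constants fixed, the signs are recovered once the coefficients exceed a multiple of $b+\nu\sqrt{\log p/n}$. Section \ref{sec:limits} shows that no estimator can drop the term $b$, or meet this guarantee with $o(k\log p)$ samples when $k\le\sqrt p$.

\paragraph{Proof Sketch.}
\begin{itemize}
\item We apply the primal-dual witness construction \cite{W09} to the population problem with a small linear perturbation. It then suffices to show that an estimator solves one such problem exactly (Section \ref{sec:witness}).
\item For the LASSO, we control the gradient error at one deterministic point and bound a second-order remainder. No sample matrix is bounded in the norm $\indinf{\cdot}$, which is the source of $k^2$ in \cite{MH22} (Sections \ref{sec:witness} and \ref{sec:uniq}).
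\item The attack makes this remainder as large as its bound (Section \ref{sec:attack}).
\item The steps of the recentered LASSO shrink geometrically, and each is independent of the batch that measures it. The gradient errors are therefore summable (Section \ref{sec:rec}).
\end{itemize}
All lemmas are proved in the appendix.

\subsection{Exact Support Recovery}\label{sec:witness}

Set $R=\lambda\sqrt{k/\kappa}$, so that $BR=\gamma\lambda\sqrt s$. For $\bu,\bv\in\R^p$, define
\[
\|\bu\|_*=\|\Gm_{\cS\cS}^{-1/2}\bu_\cS\|_2,\qquad N(\bv)=\Big(\|\bv\|_\Gamma^2+\frac{B^2}s\|\bv\|_1^2\Big)^{1/2}.
\]
For every $\bu$, and every $\bv$ supported on $\cS$,
\begin{equation}\label{eq:norms}
\|\bu\|_*\le\sqrt{\tfrac k\kappa}\,\|\bu\|_\infty,\quad |\ip\bu\bv|\le\|\bu\|_*\|\bv\|_\Gamma,\quad \|\bv\|_1\le\sqrt{\tfrac k\kappa}\,\|\bv\|_\Gamma,\quad N(\bv)\le\sqrt2\,\|\bv\|_\Gamma .
\end{equation}
Call $\bxi\in\R^p$ \emph{admissible} if $\|\bxi\|_\infty\le\gamma\lambda/4$, and let
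\[
F_\bxi(\w)=\tfrac12\|\w-\w^\star\|_\Gamma^2-\ip{\bxi}{\w-\w^\star}+\lambda\|\w\|_1 .
\]
For $\bxi=\bbt$ this is the population LASSO objective, up to a constant. Javanmard and Montanari \cite{JM13} also use a population LASSO as a reference point, for Gaussian designs.

\begin{lemma}\label{lem:pop}
If $\bxi$ is admissible, then $F_\bxi$ has a unique minimizer $\w(\bxi)$. It is supported on $\cS$ and satisfies
\[
\|\w(\bxi)-\w^\star\|_\infty\le f(\lambda),\qquad\|\w(\bxi)-\w^\star\|_\Gamma\le\tfrac54R .
\]
The subgradient $\bz=\lambda^{-1}\big(\bxi-\Gm(\w(\bxi)-\w^\star)\big)\in\partial\|\w(\bxi)\|_1$ has $\|\bz_{\cS^c}\|_\infty\le1-\gamma/2$. The gap $D_\bxi=F_\bxi-\min F_\bxi$ satisfies $D_\bxi(\w^\star)\le R^2$ and
\begin{equation}\label{eq:growth}
D_\bxi(\w)\ge\tfrac12\|\w-\w(\bxi)\|_\Gamma^2+\tfrac12\gamma\lambda\|\w_{\cS^c}\|_1\quad\text{for all }\w .
\end{equation}
\end{lemma}

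\subsubsection{Analyzing the gradient error}

Given $m$ independent copies of a pair $(\x,V)$, where the scalar $V$ may depend on $\x$, write
\[
\bZ(V)=\frac1m\sum_{i=1}^mV^{(i)}\x^{(i)}-\E[V\x].
\]

\begin{lemma}\label{lem:conc}
Let $h\ge L$. Each of the following holds with probability at least $1-2e^{-2h}$.
\begin{itemize}
\item[(i)] If $m\ge h$, then $\|\bZ(V)\|_\infty\le CB\|V\|_{\psi_2}\sqrt{h/m}$.
\item[(ii)] If Assumption \ref{as:vec} holds on $\cS$ and $m\ge k+h$, then $\|\bZ(V)\|_*\le CK\|V\|_{\psi_2}\sqrt{(k+h)/m}$.
\item[(iii)] If $\bv$ is fixed and $m\ge sL_sh$, then $\|\bZ(\ip\bv\x)\|_\infty\le CB\,N(\bv)\sqrt{L_sh/m}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:eig}
In both cases of Theorem \ref{thm:main}, $\hG_{\cS\cS}\succeq\frac12\Gm_{\cS\cS}$ with probability at least $1-1/p$.
\end{lemma}

We now prove Theorem \ref{thm:main}, working on the event of Lemma \ref{lem:eig}. Take $m=n$ and $\brh(\w)=\bZ(y-\ip\w\x)$, so that
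\begin{equation}\label{eq:grad}
\nabla l(\w)=\Gm(\w-\w^\star)-\bbt-\brh(\w).
\end{equation}
Let $\tilde\w$ minimize the LASSO objective among vectors supported on $\cS$, with subgradient $\tilde\bz_\cS$. Let $\bar\w=\w(\bbt)$, with subgradient $\bar\bz$, and put $\bd=\tilde\w-\bar\w$. Note that $\bar\w$ is deterministic. Subtracting the two stationarity conditions on $\cS$ gives
\[
(\hG\bd)_\cS=\brh(\bar\w)_\cS-\lambda(\tilde\bz_\cS-\bar\bz_\cS).
\]
Subgradients are monotone, so $\frac12\|\bd\|_\Gamma^2\le\bd^\top\hG\bd\le\ip{\brh(\bar\w)}{\bd}$. Hence $\|\bd\|_\Gamma\le2\|\brh(\bar\w)\|_*$. Next, $\brh(\tilde\w)=\brh(\bar\w)-(\hG-\Gm)\bd$, and the $j$-th row of $\hG-\Gm$ is $\bZ(x_j)$. Therefore
\begin{equation}\label{eq:key}
\|\brh(\tilde\w)\|_\infty\le\|\brh(\bar\w)\|_\infty+2\,\|\brh(\bar\w)\|_*\max_{j\in[p]}\|\bZ(x_j)\|_* .
\end{equation}
The random vector $\tilde\bz_\cS$ does not appear on the right. This is why small coefficients cause no difficulty.

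\subsubsection{Choosing the regularization parameter}

We apply Lemma \ref{lem:conc} with $h=L$ at most $p+2$ times, so the total failure probability is at most $C/p$. Recall that $y-\ip{\bar\w}\x=\varepsilon-\ip{\bar\w-\w^\star}\x$.

In case (a), this variable has $\psi_2$ norm at most $\nu+\frac54KR$. Parts (i) and (ii) of the lemma turn Eq.~\eqref{eq:key} into
\[
\|\brh(\tilde\w)\|_\infty\le C_KB(\nu+R)\Big(\sqrt{\frac Ln}+\frac{k+L}n\Big)\le C_K\big(B\nu+\gamma\lambda\sqrt s\big)\Big(\sqrt{\frac Ln}+\frac kn\Big).
\]

In case (b), $n\ge sL_sL$ because $L_s\le s$, and $N(\bar\w-\w^\star)\le2R$. Parts (i) and (iii) give
\[
\|\brh(\bar\w)\|_\infty\le C\big(B\nu+\gamma\lambda\sqrt{sL_s}\big)\sqrt{L/n},\qquad\max_j\|\bZ(x_j)\|_\infty\le CB^2\sqrt{L/n}.
\]
We use the first inequality of Eq.~\eqref{eq:norms} twice, together with $B^2k/\kappa\le s$, to get
\[
\|\brh(\tilde\w)\|_\infty\le C\big(B\nu+\gamma\lambda\sqrt{sL_s}\big)\Big(\sqrt{\frac Ln}+\frac{sL}n\Big).
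\]

In each case, the condition on $\lambda$ makes the part containing $B\nu$ at most $\gamma\lambda/16$. The condition on $n$ does the same for the other part. Since $b\le\gamma\lambda/8$, the vector $\bxi=\bbt+\brh(\tilde\w)$ is admissible.

\subsection{Uniqueness and quality of the solution}\label{sec:uniq}

By Eq.~\eqref{eq:grad}, $\tilde\w$ is stationary for the restriction of $F_\bxi$ to vectors supported on $\cS$. This restriction is strictly convex, so $\tilde\w=\w(\bxi)$. Eq.~\eqref{eq:grad} then gives $\nabla l(\tilde\w)=-\lambda\bz$, with $\bz$ as in Lemma \ref{lem:pop}. For any $\w$,
\[
l(\w)+\lambda\|\w\|_1-l(\tilde\w)-\lambda\|\tilde\w\|_1=\tfrac12(\w-\tilde\w)^\top\hG(\w-\tilde\w)+\lambda\big(\|\w\|_1-\ip\bz\w\big).
\]
Both terms on the right are non-negative. The second vanishes only if $\w_{\cS^c}=\mathbf 0$, and in that case the first vanishes only if $\w=\tilde\w$. So $\w(\bxi)$ is the unique LASSO solution. Claims 1 and 3 follow from Lemma \ref{lem:pop}, and together they imply claim 4. This proves Theorem \ref{thm:main}. \qed

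\subsection{An attack that matches the bounds}\label{sec:attack}

We now prove Theorem \ref{thm:lower}. Let $\delta=\tau/\|\w^\star\|_2\le\alpha$ and $\bv_0=\mathbf 1_k/\sqrt k$. Write $\x^\star_\cS=g^\star\bv_0+\x^\perp$ with $\x^\perp$ orthogonal to $\bv_0$. For each sample, the adversary independently draws a uniform sign $\theta$ and $g'\sim\mathcal N(0,1)$. It forms the independent standard Gaussian variables
\[
g=\sqrt{1-\delta^2}\,g^\star-\delta g',\qquad\omega=\delta g^\star+\sqrt{1-\delta^2}\,g',
\]
and releases
\begin{equation}\label{eq:attack}
\x_\cS=\sqrt{1-\delta^2}\,g\,\bv_0+\sqrt{1+\alpha\theta}\;\x^\perp,\qquad x_{k+1}=\sqrt{1-2\alpha^2}\,x^\star_{k+1}-\alpha\theta(g+\omega).
\end{equation}
The features $j\ge k+2$ are left unchanged.

\begin{lemma}\label{lem:valid}
This attack satisfies claim 1 of Theorem \ref{thm:lower}, and $\varepsilon=e_y+\tau\omega$. If $\tau=0$, then $\Gm=\bI$.
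\end{lemma}

Collect the $n$ copies of $g,\omega,\varepsilon$ in vectors $\bg,\bm\omega,\bm\varepsilon$, and the signs in a diagonal matrix $\Th$. Let the rows of $\bW\in\R^{n\times(k-1)}$ be the copies of $\sqrt{1+\alpha\theta}\,\x^\perp$, written in an orthonormal basis of $\bv_0^\perp$.

Suppose that a solution $\hat\w$ at some $\lambda$ has the correct signs, and let $\bu=(\mathbf y-\X\hat\w)/(n\lambda)$. Stationarity gives $\X_\cS^\top\bu=\mathbf 1_k$ and $|\X_j^\top\bu|\le1$. In particular,
\begin{equation}\label{eq:kkt}
\bW^\top\bu=\mathbf 0,\qquad\sqrt{1-\delta^2}\,\bg^\top\bu=\sqrt k,\qquad\X_j^\top\bu\le1\quad(j>k).
\end{equation}
If $n<k$, then almost surely the first equation forces $\bu=\mathbf 0$, and no such $\lambda$ exists. So let $n\ge k$, in which case $\X_\cS$ has rank $k$ almost surely. Let $\bQ$ and $\bP$ project onto the orthogonal complements of the column spaces of $\bW$ and $\X_\cS$. The two equations determine $(\bI-\bP)\bu$, while $\bP\bu=\bP\bm\varepsilon/(n\lambda)$. Thus
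\[
\bu=\bu_0+\frac{\bu_1}\lambda,\qquad\bu_0=\sqrt{\frac k{1-\delta^2}}\,\frac{\bQ\bg}{\|\bQ\bg\|_2^2},\qquad\bu_1=\frac{\bP\bm\varepsilon}n .
\]
The vectors $\bu_0$ and $\bu_1$ are orthogonal. They do not depend on $\lambda$, and neither do the events used below.

\paragraph{The unchanged features.}
Condition on $(\X_\cS,\bm\varepsilon)$. Independently for each $j\ge k+2$, the two inequalities $\X_j^\top\bu_i\ge\frac12\sqrt L\,\|\bu_i\|_2$, $i=0,1$, hold together with probability at least $\mathbb P(\mathcal N(0,1)\ge\sqrt L/2)^2$. This exceeds $p^{-1/2}$ for large $p$. There are at least $p/2-1$ such indices, so with probability tending to one both inequalities hold for one of them. Eq.~\eqref{eq:kkt} then yields
\[
\tfrac12\sqrt L\,\big(\|\bu_0\|_2+\|\bu_1\|_2/\lambda\big)\le1 .
\]
With probability tending to one, $\|\bu_0\|_2\ge\sqrt k/\|\bg\|_2\ge\sqrt{k/(2n)}$. So no $\lambda$ succeeds if $n<kL/8$.

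From now on let $n\ge kL/8$, so that $k/n\to0$. The vector $\bm\varepsilon$ is independent of $\X_\cS$, so $\|\bP\bm\varepsilon\|_2^2$ has law $\nu_0^2\chi^2_{n-k}$. Hence $\|\bu_1\|_2\ge\nu_0/\sqrt{2n}$ with probability tending to one. This proves the first inequality of Eq.~\eqref{eq:nec}, since $2\sqrt2\le3$.

\paragraph{The attacked irrelevant feature.}
Samples with $\theta=1$ have higher leverage, so $\bQ$ and $\bP$ shrink them more. The next lemma measures the effect.

\begin{lemma}\label{lem:bias}
If $k\to\infty$ and $k/n\to0$, then with probability tending to one,
\[
\X_{k+1}^\top\bu_0\ge\sqrt k\,\Big(\frac{\alpha^2k}{2n}-\frac13\sqrt{\frac Ln}\Big),\qquad\X_{k+1}^\top\bu_1\ge\tau\,\frac{\alpha^2k}{2n}-\frac{\nu_0}3\sqrt{\frac Ln}.
\]
\end{lemma}

Combining this lemma with Eq.~\eqref{eq:kkt} and the first inequality of Eq.~\eqref{eq:nec}, we obtain
\[
1\ge\X_{k+1}^\top\bu\ge\frac{\alpha^2k}{2n}\Big(\sqrt k+\frac\tau\lambda\Big)-1 .
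\]
This is the second inequality, and Theorem \ref{thm:lower} is proved. \qed

\subsection{Removing the bias with fresh samples}\label{sec:rec}

We turn to Theorem \ref{thm:rec}. Fix $\eta=2^{-14}$. The first lemma says that batch $0$ measures curvature accurately enough.

\begin{lemma}\label{lem:unif}
In both cases of Theorem \ref{thm:rec}, with probability at least $1-C/p$,
\begin{equation}\label{eq:unif}
|\bv^\top(\hG_0-\Gm)\bv|\le\eta\,N(\bv)^2\quad\text{for all }\bv\in\R^p .
\end{equation}
\end{lemma}

The second lemma is deterministic. One program reduces the gap by a constant factor, and a small change of $\bxi$ increases it only moderately.

\begin{lemma}\label{lem:step}
Let $\bxi$ and $\bxi'$ be admissible.
\begin{itemize}
\item[(i)] Suppose that Eq.~\eqref{eq:unif} holds and that $D_\bxi(\bu)\le a^2$, where $0<a\le R$. Then
\[
H(\w)=D_\bxi(\w)+\tfrac12(\w-\bu)^\top(\hG_0-\Gm)(\w-\bu)
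\]
attains its minimum. Every minimizer $\w$ has $D_\bxi(\w)\le144\eta a^2$ and $N(\w-\bu)\le12a$.
\item[(ii)] $D_{\bxi'}(\w)\le3D_\bxi(\w)+\|\bxi'-\bxi\|_*^2$ for every $\w$.
\end{itemize}
\end{lemma}

For the analysis only, put $\w_{-1}=\w^\star$. Define
\[
\bd_t=\w_t-\w_{t-1},\qquad\bxi_t=\Gm(\w_{t-1}-\w^\star)-\nabla l_0(\w_{t-1})-\bc_t,\qquad R_t=4^{-t}R .
\]
The objective of program $t$ differs by a constant from the function $H$ with $\bxi=\bxi_t$ and $\bu=\w_{t-1}$. Indeed, their quadratic parts have the same Hessian and the same gradient at $\w_{t-1}$. Let $\bZ_t$ denote $\bZ$ computed on batch $t$. The recursion for $\bc_t$ gives $\bxi_0=\bbt+\bZ_0(\varepsilon)$ and
\begin{equation}\label{eq:inc}
\bzt_t:=\bxi_{t+1}-\bxi_t=-\bZ_{t+1}(\ip{\bd_t}\x)+\mathbf 1\{t=0\}\big(\bZ_1(\varepsilon)-\bZ_0(\varepsilon)\big).
\end{equation}
Here $\bZ_{t+1}(\ip{\bd_t}\x)=(\hG_{t+1}-\Gm)\bd_t$, and $\bd_t$ depends only on batches $0,\dots,t$.

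With probability at least $1-C/p$, Eq.~\eqref{eq:unif} holds and, by Lemma \ref{lem:conc}(i),
\begin{equation}\label{eq:noise}
\|\bZ_0(\varepsilon)\|_\infty\le2^{-8}\gamma\lambda,\qquad\|\bZ_1(\varepsilon)\|_\infty\le2^{-8}\gamma\lambda .
\end{equation}
We show by induction that, outside further events of total probability at most $C/p$,
\begin{equation}\label{eq:inv}
\|\bxi_t-\bbt\|_\infty\le\frac{\gamma\lambda}{16}\big(1-2^{-t-1}\big)\quad\text{and}\quad D_{\bxi_t}(\w_{t-1})\le R_t^2\qquad(0\le t\le T).
\end{equation}
The first bound makes $\bxi_t$ admissible. The case $t=0$ follows from Eq.~\eqref{eq:noise} and Lemma \ref{lem:pop}.

\paragraph{The induction step.}
Assume Eq.~\eqref{eq:inv} at $t$. By Lemma \ref{lem:step}(i), $\w_t$ exists, $D_{\bxi_t}(\w_t)\le144\eta R_t^2$, and $N(\bd_t)\le12R_t$. For $t<T$, it suffices to show that
\begin{equation}\label{eq:need}
\|\bzt_t\|_\infty\le2^{-t-6}\gamma\lambda\quad\text{and}\quad\|\bzt_t\|_*\le R_t/6 .
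\end{equation}
The first of these gives the first bound of Eq.~\eqref{eq:inv} at $t+1$. The second, with Lemma \ref{lem:step}(ii), gives $D_{\bxi_{t+1}}(\w_t)\le(432\eta+\frac1{36})R_t^2\le R_{t+1}^2$.

By Eqs.~\eqref{eq:noise} and \eqref{eq:norms}, the extra term at $t=0$ in Eq.~\eqref{eq:inc} uses at most half of each allowance in Eq.~\eqref{eq:need}. For the main term $\bzt_t'=\bZ_{t+1}(\ip{\bd_t}\x)$, we condition on batches $0,\dots,t$ and apply Lemma \ref{lem:conc} with
\[
h=L+t\le2^tL,\qquad m=n_{t+1}\ge\frac n8\max\{2^{-t-1},T^{-1}\}.
\]
The failure probabilities sum to at most $\sum_{t\ge0}4e^{-2(L+t)}\le C/p$.

In case (a), $\|\ip{\bd_t}\x\|_{\psi_2}\le12KR_t$. Put $M=n/L\ge k$. Then
\[
T\le1+\log_2k+\log_2(M/k)\le CL\sqrt{M/k},\qquad(L+T)T\le L(1+T)T\le CL\sqrt M .
\]
It follows that $(k+h)/m\le8(k+L+T)T/n\le C\sqrt{kL/n}\le1$. So parts (i) and (ii) of Lemma \ref{lem:conc} apply, and they give
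\[
\|\bzt'_t\|_\infty\le C_KBR_t\,2^t\sqrt{L/n}=C_K2^{-t}\gamma\lambda\sqrt{sL/n},\qquad\|\bzt_t'\|_*\le C_KR_t\,(kL/n)^{1/4}.
\]

In case (b), each of $L_s$, $h$ and $T$ is at most $C\log(pn)$. So $sL_sh/m\le\phi^2$, where $\phi^2=Cs\log^3(pn)/n\le1$. Part (iii) and Eq.~\eqref{eq:norms} give
\[
\|\bzt_t'\|_\infty\le C\phi\,4^{-t}\gamma\lambda,\qquad\|\bzt_t'\|_*\le C\phi R_t .
\]
In both cases, a large enough constant in the sample size yields Eq.~\eqref{eq:need}. This completes the induction.

\paragraph{The last iterate.}
By Lemma \ref{lem:step}(i), the last program has a minimizer, and every minimizer $\w_T$ has $N(\bd_T)\le12R_T$. Its stationarity condition reads
\[
\mathbf 0\in\Gm(\w_T-\w^\star)-\bxi+\lambda\,\partial\|\w_T\|_1,\qquad\text{where }\bxi=\bxi_T-(\hG_0-\Gm)\bd_T .
\]
Polarizing Eq.~\eqref{eq:unif} gives $|\bu^\top(\hG_0-\Gm)\bv|\le2\eta N(\bu)N(\bv)$. Every standard basis vector has $N\le\sqrt2B$, and $2^T\ge n/L\ge s$. Hence
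\[
\|(\hG_0-\Gm)\bd_T\|_\infty\le34\,\eta\,4^{-T}\gamma\lambda\sqrt s\le\gamma\lambda/16 .
\]
So $\|\bxi\|_\infty\le\gamma\lambda(\frac18+\frac1{16}+\frac1{16})$. Thus $\bxi$ is admissible and $\w_T=\w(\bxi)$, and Lemma \ref{lem:pop} gives claims 1, 3 and 4. All minimizers are supported on $\cS$, and $(\hG_0)_{\cS\cS}\succeq(1-2\eta)\Gm_{\cS\cS}$ by Eqs.~\eqref{eq:unif} and \eqref{eq:norms}. This gives claim 2 and proves Theorem \ref{thm:rec}. \qed

\subsection{Limits for every estimator}\label{sec:limits}

The first part of the next lemma is an identifiability observation. The second is the standard Fano bound (see \cite{WWR10}), included for comparison with Theorem \ref{thm:rec}.

\begin{lemma}\label{lem:limits}
Let $\x^\star\sim\mathcal N(\mathbf 0,\bI_p)$ and $e_y\sim\mathcal N(0,1)$ be independent.
\begin{itemize}
\item[(i)] For every $\mu>0$, there are two instances of the model with different supports and the same law of $(\x,y)$. In both, $\Gm=\bI$, $b\le\mu$, and all $k$ non-zero coefficients equal $\mu$.
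\item[(ii)] Let $\ex=\mathbf 0$, $p\ge256$ and $k\le\sqrt p$. Suppose that an estimator finds $\cS$ with probability at least $1/2$ whenever all $k$ non-zero coefficients equal $a\sqrt{\log p/n}$, where $a>0$. Then $n\ge k\log p/(64a^2)$.
\end{itemize}
\end{lemma}

\paragraph{Concluding Remarks:}
For sub-Gaussian feature vectors, the adversary can raise the sample complexity of the LASSO to order $k^{3/2}+k\log p$ and no further. Against the recentered LASSO, the order stays at $k\log p$. We have not optimized the constants, and we do not know the exact logarithmic factors when only the coordinates are sub-Gaussian. It would be interesting to know whether the exponent $3/2$ also governs other $\ell_1$-regularized estimators, such as those used for graphical model selection.

\appendix
\section{Appendix}

\subsection{Published inequalities used in the proofs}

\begin{itemize}
\item[(F1)] \cite[Theorem 2.10]{BLM13}. Suppose that $\E|Y|^q\le\frac12q!\,a\,d^{q-2}$ for all integers $q\ge2$. Then the mean of $m$ independent copies of $Y$ is within $\sqrt{2au/m}+du/m$ of $\E Y$ with probability at least $1-2e^{-u}$. For a product $Y=UV$, one may take $\sqrt a=d=C\|U\|_{\psi_2}\|V\|_{\psi_2}$.
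\item[(F2)] \cite[Theorem 1.4]{T12}. Let $\mathbf M_i$ be independent, centered, symmetric $k\times k$ matrices with $\mathbf M_i\preceq\bI$ and $\|\sum_i\E\mathbf M_i^2\|_2\le v$. The largest eigenvalue of $\sum_i\mathbf M_i$ exceeds $u$ with probability at most $k\exp(-u^2/(2v+2u/3))$.
\item[(F3)] \cite{LMPV17}. Let $\mathbf M$ have $m$ independent isotropic rows whose unit projections have $\psi_2$ norm at most $K$. Let $\mathcal U$ be a symmetric subset of the unit Euclidean ball, and let $\bg$ be standard Gaussian. With probability at least $1-2e^{-u^2}$,
\[
\sup_{\bv\in\mathcal U}\big|\|\mathbf M\bv\|_2-\sqrt m\,\|\bv\|_2\big|\le CK^2\Big(\E\sup_{\bv\in\mathcal U}\ip\bg\bv+u\Big).
\]
\item[(F4)] \cite[Theorem 1.1]{BDJR21}. Let $\|\x'\|_\infty\le a$, let $\mathcal V\subseteq\{\bv\in\R^p:\|\bv\|_1\le\sqrt d\}$, and let $\delta>0$ be smaller than an absolute constant. If $m\ge Ca^2d\,\delta^{-2}\log(ep)\log^2(a^2d/\delta)$, then with probability at least $1-2\exp(-\delta^2m/(a^2d))$, independent copies of $\x'$ satisfy
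\[
\sup_{\bv\in\mathcal V}\Big|\frac1m\sum_{i=1}^m\ip\bv{\x'^{(i)}}^2-\E\ip\bv{\x'}^2\Big|\le C\delta\Big(1+\sup_{\bv\in\mathcal V}\E\ip\bv{\x'}^2\Big).
\]
\end{itemize}

\subsection{Proof of Lemma \ref{lem:pop}}

Let $\w^\circ=\w^\star+\bm\Delta$ minimize $F_\bxi$ among vectors supported on $\cS$, and put $\bz=(\bxi-\Gm\bm\Delta)/\lambda$. Stationarity gives $\bz_\cS\in\partial\|\w^\circ_\cS\|_1$ and $\bm\Delta_\cS=\Gm_{\cS\cS}^{-1}(\bxi_\cS-\lambda\bz_\cS)$. Since $\|\bxi_\cS-\lambda\bz_\cS\|_\infty\le(1+\gamma/4)\lambda$, we get $\|\bm\Delta\|_\infty\le f(\lambda)$ and $\|\bm\Delta\|_\Gamma\le\frac54R$. Moreover, $\lambda\bz_{\cS^c}=\bxi_{\cS^c}-\bA(\bxi_\cS-\lambda\bz_\cS)$, so
\[
\|\bz_{\cS^c}\|_\infty\le\gamma/4+(1-\gamma)(1+\gamma/4)\le1-\gamma/2 .
\]
Expanding around $\w^\circ$ gives
\[
F_\bxi(\w)-F_\bxi(\w^\circ)=\tfrac12\|\w-\w^\circ\|_\Gamma^2+\lambda\big(\|\w\|_1-\ip\bz\w\big)\ge\tfrac12\|\w-\w^\circ\|_\Gamma^2+\tfrac12\gamma\lambda\|\w_{\cS^c}\|_1 .
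\]
The right side vanishes only at $\w^\circ$. This proves uniqueness and Eq.~\eqref{eq:growth}. Finally, by Eq.~\eqref{eq:norms},
\[
D_\bxi(\w^\star)\le-\tfrac12\|\bm\Delta\|_\Gamma^2+\tfrac54\lambda\|\bm\Delta\|_1\le-\tfrac12\|\bm\Delta\|_\Gamma^2+\tfrac54R\|\bm\Delta\|_\Gamma\le\tfrac{25}{32}R^2 .
\]
\qed

\subsection{Proof of Lemma \ref{lem:conc}}

For (i), apply (F1) to $x_jV$ with $u=3h$, and take a union bound over the $p\le e^h$ coordinates.

For (ii), take a $\frac12$-net of the unit sphere of $\R^k$ with at most $5^k$ points. The Euclidean norm of a vector is at most twice its largest inner product with a point of the net. For each point $\bu$ of the net, $\|\ip\bu{\Gm_{\cS\cS}^{-1/2}\x_\cS}\|_{\psi_2}\le K$. Apply (F1) to the product of this variable with $V$, using $u=2h+2k$, and take a union bound.

For (iii), rescale so that $B=N(\bv)=1$. Then $V=\ip\bv\x$ has $\|V\|_{(2)}\le1$ and $\|V\|_{\psi_2}\le\|\bv\|_1\le\sqrt s$. For any variable with these two properties, interpolation between the second and fourth moments gives
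\begin{equation}\label{eq:interp}
\|V\|_{(2+2/L_s)}\le(C\sqrt s)^{2/(L_s+1)}\le C .
\end{equation}
For an integer $q\ge2$, H\"older's inequality now gives
\[
\E|x_jV|^q\le\|V\|_{(2+2/L_s)}^2\,\big\||x_j|^q|V|^{q-2}\big\|_{(L_s+1)}\le(CqL_s)^{q-1}s^{(q-2)/2}.
\]
In the last step, each of the $2q-2$ factors is bounded in the moment norm of order $(2q-2)(L_s+1)$. Since $q^q\le e^qq!$, (F1) applies with $a=CL_s$ and $d=CL_s\sqrt s$. Take $u=3h$. The condition $m\ge sL_sh$ gives $du/m\le C\sqrt{L_sh/m}$, and a union bound over $j$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:eig}}

Let $\bu=\Gm_{\cS\cS}^{-1/2}\x_\cS$ and $M=\sup_{\|\bv\|_2=1}\E\big[\|\bu\|_2^2\ip\bu\bv^2\big]\ge1$. The centered matrix $\bI-\bu\bu^\top$ is at most $\bI$, and the expectation of its square is at most $M\bI$. By (F2) with $u=n/2$, the conclusion fails with probability at most $k\exp(-n/(CM))$. So it suffices that $n\ge CML$.

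In case (a), the Cauchy--Schwarz inequality gives $\E[u_j^2\ip\bu\bv^2]\le CK^4$ for each coordinate, so $M\le CK^4k$. In case (b), $V=\ip\bu\bv$ has $\|V\|_{(2)}=1$ and $\|V\|_{\psi_2}\le B\sqrt{k/\kappa}\le\sqrt s$. H\"older's inequality and Eq.~\eqref{eq:interp} give
\[
M\le C\big\|\|\bu\|_2^2\big\|_{(L_s+1)}\le\frac C\kappa\sum_{j\in\cS}\|x_j^2\|_{(L_s+1)}\le CsL_s .
\]
The assumed sample size is sufficient in both cases. \qed

\subsection{Proof of Lemma \ref{lem:valid}}

The variables $g,\omega,\theta,\x^\perp,\x^\star_{\cS^c},e_y$ are independent and centered, and $g^\star=\sqrt{1-\delta^2}\,g+\delta\omega$. The non-zero blocks of the perturbation are
\[
(\ex)_\cS=-\delta\omega\bv_0+\big(\sqrt{1+\alpha\theta}-1\big)\x^\perp,\qquad(\ex)_{k+1}=\big(\sqrt{1-2\alpha^2}-1\big)x_{k+1}^\star-\alpha\theta(g+\omega).
\]
They are uncorrelated because $\E\theta=0$. The first has covariance at most $\alpha^2\bI$, and the second has variance at most $4\alpha^4+2\alpha^2\le3\alpha^2$. Also $\ip{\w^\star}\ex=-\tau\omega$, so $\varepsilon=e_y+\tau\omega$. This variable is independent of every feature except $x_{k+1}$, and $\E[\varepsilon x_{k+1}]=-\alpha\tau\E\theta=0$. Hence $b=0$.

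In the same way, Eq.~\eqref{eq:attack} shows that $\Gm$ is block diagonal, with blocks $\Gm_{\cS\cS}=\bI-\delta^2\bv_0\bv_0^\top$ and $\Gm_{\cS^c\cS^c}=\bI$. So $\gamma=1$, $\kappa=3/4$ is valid, and $G=1/(1-\delta^2)\le4/3$.

Given $\theta$, both $\ex$ and $\x$ are centered Gaussian vectors. Each value of $\theta$ has probability $1/2$, so their conditional covariances are at most $2\Sg_{\mathbf e}$ and $2\Gm$. This gives $r^2=2$. A standard Gaussian variable has $\psi_2$ norm $\sqrt{8/3}$, so we may take $B=K=3$ and $\nu=2\nu_0$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}

Since $\E[1+\alpha\theta]=1$ and $\E[\theta(1+\alpha\theta)]=\alpha$, the matrices $\bW^\top\bW/n$ and $\bW^\top\Th\bW/n$ have means $\bI$ and $\alpha\bI$. Apply (F1) to their quadratic forms on a $\frac14$-net of the unit sphere with at most $9^k$ points, taking $u=3k$. Both matrices are then within $C\sqrt{k/n}=o(1)$ of their means in spectral norm, with probability tending to one. Therefore
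\[
\tr\big(\Th(\bI-\bQ)\big)=\tr\big((\bW^\top\bW)^{-1}\bW^\top\Th\bW\big)=(\alpha+o_P(1))k .
\]
We have $\tr\Th=O_P(\sqrt n)$, and $\bQ-\bP$ is a projection of rank one. So both $\tr(\Th\bQ)$ and $\tr(\Th\bP)$ equal $-(\alpha+o_P(1))k+O_P(\sqrt n)$.

Let $\mathbf M$ be a fixed matrix with $\|\mathbf M\|_2\le1$, and let $\bg_1,\bg_2$ be independent standard Gaussian vectors in $\R^n$. Then $\bg_1^\top\mathbf M\bg_1-\tr\mathbf M$ and $\bg_2^\top\mathbf M\bg_1$ have mean zero and variance at most $2n$. We use this on each term arising from
\[
\X_{k+1}=\sqrt{1-2\alpha^2}\,\X^\star_{k+1}-\alpha\Th(\bg+\bm\omega).
\]
Conditioning on $(\Th,\bW)$ gives
\[
\X_{k+1}^\top\bQ\bg=-\alpha\tr(\Th\bQ)+O_P(\sqrt n)=(\alpha^2+o_P(1))k+O_P(\sqrt n).
\]
Next condition on $(\Th,\bW,\bg)$, which determines $\bP$. The term $\bg^\top\Th\bP\bm\varepsilon$ is then centered Gaussian with variance at most $\nu_0^2\|\bg\|_2^2$. The other terms are of the two kinds above, and only $-\alpha\tau\,\bm\omega^\top\Th\bP\bm\omega$ has a non-zero mean. Hence
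\[
\X_{k+1}^\top\bP\bm\varepsilon=\tau(\alpha^2+o_P(1))k+\nu_0\,O_P(\sqrt n).
\]
Finally, $\|\bQ\bg\|_2^2=(1+o_P(1))n$ and $1\le(1-\delta^2)^{-1/2}\le2$. Every $O_P(\sqrt n)$ term is $o_P(\sqrt{nL})$, because $L\to\infty$. Substituting in the definitions of $\bu_0$ and $\bu_1$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:unif}}

By homogeneity it suffices to consider $\mathcal V=\{\bv:N(\bv)\le1\}$. On this set, $\|\bv\|_\Gamma\le1$ and $\|\bv\|_1\le\sqrt s/B$.

In case (a), $\x$ lies almost surely in the range of $\Gm$, and $\Gm^{-1/2}\x$ is isotropic on that range. Apply (F3) with $\mathcal U=\Gm^{1/2}\mathcal V$ and $u=\sqrt L$. Since $\Gm_{jj}\le B^2$,
\[
\E\sup_{\bv\in\mathcal U}\ip\bg\bv\le\frac{\sqrt s}B\,\E\|\Gm^{1/2}\bg\|_\infty\le C\sqrt{sL}.
\]
So $|(\bv^\top\hG_0\bv)^{1/2}-\|\bv\|_\Gamma|\le CK^2\sqrt{sL/n}\le\eta/3$ on $\mathcal V$, which implies Eq.~\eqref{eq:unif}.

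In case (b), let $L'=\log(pn)$ and $\x'=\x\,\mathbf 1\{\|\x\|_\infty\le2B\sqrt{L'}\}$. Then $\mathbb P(\x'\ne\x)\le2p^{-3}n^{-4}$, so with probability at least $1-2/p$ the truncation changes no sample. By the Cauchy--Schwarz inequality, the entries of $\Gm-\E[\x'\x'^\top]$ are at most $CB^2/n^2$ in absolute value. The two quadratic forms therefore differ by at most $Cs/n^2\le\eta/2$ on $\mathcal V$.

Now apply (F4) with $a^2d=4sL'$ and with $\delta$ a small constant multiple of $\eta$. Its hypothesis follows from $n\ge CsL'^4$, and its failure probability is at most $2/p$. Since $\E\ip\bv{\x'}^2\le1$ on $\mathcal V$, the deviation is at most $\eta/2$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

For $\bv\in\R^p$, let $\bv'$ be supported on $\cS$ with $\bv'_\cS=\bv_\cS+\bA^\top\bv_{\cS^c}$. The variable $\ip{\bv'}\x$ is the $L^2$ projection of $\ip\bv\x$ onto the span of the features in $\cS$, so $\|\bv'\|_\Gamma\le\|\bv\|_\Gamma$. Mutual incoherence gives $\|\bv-\bv'\|_1\le2\|\bv_{\cS^c}\|_1$. With Eq.~\eqref{eq:norms}, we obtain for all $\bv$ and $\bzt$
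\begin{equation}\label{eq:proj}
\|\bv\|_1\le\sqrt{\tfrac k\kappa}\,\|\bv\|_\Gamma+2\|\bv_{\cS^c}\|_1,\qquad|\ip\bzt\bv|\le\|\bzt\|_*\|\bv\|_\Gamma+2\|\bzt\|_\infty\|\bv_{\cS^c}\|_1 .
\end{equation}

(i) Let $\mathcal C=\{\w:D_\bxi(\w)\le a^2\}$, and let $\bv=\w-\w(\bxi)$ for some $\w\in\mathcal C$. By Eq.~\eqref{eq:growth}, $\|\bv\|_\Gamma\le\sqrt2a$ and $\|\bv_{\cS^c}\|_1\le2a^2/(\gamma\lambda)$. Since $B/\sqrt s=\gamma\lambda/R$ and $a\le R$, Eq.~\eqref{eq:proj} gives $B\|\bv\|_1/\sqrt s\le(\sqrt2+4)a$. Hence $N(\bv)\le6a$, and $\mathcal C$ is compact. As $\bu\in\mathcal C$, every $\w\in\mathcal C$ satisfies
\[
N(\w-\bu)\le12a,\qquad|H(\w)-D_\bxi(\w)|\le72\eta a^2 .
\]
The function $H$ is convex, because its quadratic part has Hessian $\hG_0$. If $\w\notin\mathcal C$, the segment from $\w(\bxi)$ to $\w$ contains a point where $D_\bxi=a^2$. At that point,
\[
H\ge(1-72\eta)a^2>72\eta a^2\ge H(\w(\bxi)).
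\]
By convexity, $H(\w)>H(\w(\bxi))$. So $H$ attains its minimum, and all minimizers lie in $\mathcal C$. Each of them satisfies $D_\bxi(\w)\le H(\w(\bxi))+72\eta a^2\le144\eta a^2$.

(ii) Let $\bzt=\bxi'-\bxi$, so that $\|\bzt\|_\infty\le\gamma\lambda/2$. From the definition of $F$,
\[
D_{\bxi'}(\w)=D_\bxi(\w)-\ip\bzt{\w-\w(\bxi)}+\big[\ip\bzt{\w(\bxi')-\w(\bxi)}-D_\bxi(\w(\bxi'))\big].
\]
By Eqs.~\eqref{eq:proj} and \eqref{eq:growth},
\[
|\ip\bzt{\w-\w(\bxi)}|\le\tfrac12\|\bzt\|_*^2+\tfrac12\|\w-\w(\bxi)\|_\Gamma^2+\gamma\lambda\|\w_{\cS^c}\|_1\le\tfrac12\|\bzt\|_*^2+2D_\bxi(\w).
\]
The vector $\bd=\w(\bxi')-\w(\bxi)$ is supported on $\cS$. So the bracket is at most $\|\bzt\|_*\|\bd\|_\Gamma-\frac12\|\bd\|_\Gamma^2\le\frac12\|\bzt\|_*^2$. Adding these bounds proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:limits}}

(i) Let $\w^{(1)}$ and $\w^{(2)}$ equal $\mu$ on $\{1,\dots,k\}$ and on $\{2,\dots,k+1\}$ respectively, and zero elsewhere. Let $\mathbf O$ be the rotation in their common plane with $\mathbf O\w^{(2)}=\w^{(1)}$. The first instance has parameter $\w^{(1)}$ and no attack. The second has parameter $\w^{(2)}$ and $\x=\mathbf O\x^\star$, which is a Gaussian attack with $\Sg_{\mathbf e}\preceq(2/k)\bI$. In both, $\x\sim\mathcal N(\mathbf 0,\bI)$ and $y=\ip{\w^{(1)}}\x+e_y$. The first has $b=0$, and the second has $b=\|\w^{(1)}-\w^{(2)}\|_\infty=\mu$.

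(ii) Draw $\cS$ uniformly among the sets of size $k$. Its entropy is $\log\binom pk\ge kL/2$. The design is independent of $\cS$, and each response has variance $1+a^2kL/n$. So the mutual information between $\cS$ and the data is at most $\frac n2\log(1+a^2kL/n)\le a\sqrt{nkL}$. By Fano's inequality it is at least $kL/4-\log2\ge kL/8$. Comparing the two bounds proves the claim. \qed

\end{document}
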